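# Exact Semidefinite Programs for Optimal $\mathcal H_2$ Model Reduction of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Jaimoukha introduced a semidefinite relaxation for the $\mathcal H_2$ reduction of a single-input single-output (SISO) system to order $m\le2$. They proved that it is exact for $m=1$ and found it exact on examples for $m=2$. For every stable system of order $n$ and every $m<n$, we construct a semidefinite program with two blocks, of orders $\binom{2n}{m}$ and $m\binom{2n-1}{m}$, whose value is the global optimum. Its dual yields all globally optimal interpolation points. No genericity assumption is made. We also show that the earlier relaxation is not exact for $m=2$: its value can exceed the true one by any factor below $e$.

## I. INTRODUCTION

Let
$$G(s)=C(sI-A)^{-1}B=\frac{b(s)}{a(s)},\qquad a(s)=\det(sI-A),$$
be a minimal realization of a real stable SISO system of order $n$, and let $1\le m<n$. We study
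$$J_*=\min\{\|G-G_m\|^2:\ G_m\in\mathcal H_2\text{ real rational of order at most }m\}.\tag{1}$$
An optimal model has squared norm $f_*=\|G\|^2-J_*$, so it is equivalent to compute $f_*$.

The iterative rational Krylov algorithm [2] searches for stationary points of (1) and does not certify global optimality. Algebraic methods enumerate the complex stationary points through eigenvalue problems [3], [4]. These points are finite in number when $G$ has distinct poles [5], [6]. Among convex methods, the linear matrix inequalities (LMIs) of Jibetean and Hanzon [7] give a bound whose tightness must be checked afterwards.

The closest work is that of Zhu and Jaimoukha [1]. They bound $f_*$ from above by a semidefinite relaxation (SDR) for $m=1,2$, and prove that the bound is tight for $m=1$. For $m=2$ their evidence is numerical, and higher orders are left open. We address both questions.

- Theorem 1 gives an exact semidefinite program for every $m$. Its size is polynomial in $n$ for fixed $m$, and it recovers all global minimizers.
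- Theorem 2 shows that the second order SDR of [1] has a gap on an open set of systems.

Our program includes the first order optimality conditions, an idea used for polynomial optimization in [8]. Sums of squares are known to be eventually exact on finite varieties [9], [10], and general degree bounds appear in [11], [12]. We obtain one explicit degree that works for every $G$. This includes systems whose optimality equations have spurious components, or solutions on the boundary of the stability constraint. That constraint is expressed through the Hermite matrix, as in [13].

Section II collects preliminary facts, Section III proves exactness, Section IV contains the counterexamples, and Section V concludes. An algebraic lemma is proved in the appendix.

*Notation.* The $\mathcal H_2$ norm is $\|\cdot\|$. For a polynomial $q$ we write $\tilde q(s)=q(-s)$. A form is a homogeneous polynomial. The symbols $\operatorname{adj}$, $\otimes$ and $(\cdot)^+$ denote the adjugate, the Kronecker product and the pseudoinverse.

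## II. PRELIMINARIES

Write the reduced denominator as
$$q(s)=p_0s^m+p_1s^{m-1}+\dots+p_m.$$
When $p_0=1$, the $p_k$ are the elementary symmetric functions of the interpolation points $s_1,\dots,s_m$, which are the roots of $\tilde q$.

For $x\in\mathbb C^n$ define $g_x$ by $g_x/a=C(sI-A)^{-1}x$. The map $x\mapsto g_x$ is a bijection onto the polynomials of degree less than $n$, and
$$g_B=b,\qquad g_{\phi(A)x}\equiv\phi\,g_x\pmod a$$
for every polynomial $\phi$. For real $x$ we have $\|g_x/a\|^2=x^TQx$, where $A^TQ+QA+C^TC=0$. Put
$$\Delta(p)=\det q(-A),\qquad k(p)=\operatorname{adj}(q(-A))\,q(A)B,\qquad P=k^TQk,\qquad f=\|G\|^2-\frac{P}{\Delta^2}.$$
Both $\Delta^2$ and $P$ are forms of degree $2n$ in $p_0,\dots,p_m$.

**Lemma 1.** *Let $q$ be real, monic of degree $m$, and Hurwitz. The best approximation $r/q$ of $G$ with $\deg r<m$ has squared error $P/\Delta^2$ and squared norm $f(p)$.*

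*Proof.* Let $h=q(-A)^{-1}q(A)B$. Then $r=(bq-\tilde qg_h)/a$ is a polynomial of degree less than $m$, and
$$G-r/q=(\tilde q/q)(g_h/a).$$
This function vanishes at the roots of $\tilde q$, with multiplicity, so it is orthogonal to every $u/q$ with $\deg u<m$. Since $\tilde q/q$ is all-pass, its squared norm is $h^TQh=P/\Delta^2$. ∎

Thus $f$ is the objective of [1] for $m=1,2$, and $f_*$ is its maximum over monic Hurwitz $q$. The next facts are classical.

**Lemma 2** ([14], [6, Sec. 2]). *The minimum in (1) is attained. Every minimizer $r/q$ has order exactly $m$ and satisfies Walsh's equation*
$$bq-ar=\tilde q^{\,2}g,\qquad \deg r\le m-1,\quad \deg g\le n-m-1,\tag{2}$$
*for some polynomial $g$.*

Let the columns of $U\in\mathbb R^{n\times(n-m)}$ be a basis of $\{x: CA^jx=0,\ 0\le j<m\}$. This is the set of $x$ with $\deg g_x\le n-m-1$. Define
$$K(p)=q(-A)^2U,\qquad M(p)=\begin{bmatrix}q(A)B&K(p)\end{bmatrix}.$$
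Equation (2) is solvable exactly when $q(A)B=K(p)y$ for some $y$, and then one can take $g=g_{Uy}$. In that case the maximal minors $\mu_1,\mu_2,\dots$ of $M$ vanish. There are $\binom n{m-1}$ of them, each a form of degree $2n-2m+1$. The matrix $M$ is a state-space version of the one used in [4], [6].

If $K(p)$ is rank deficient, then $a$ divides $\tilde q^{\,2}g$ for some $g\ne0$ of degree at most $n-m-1$. Hence
$$\operatorname{rank}K(p)<n-m\ \Longrightarrow\ \deg\gcd(a,\tilde q^{\,2})\ge m+1.\tag{3}$$

The Hermite matrix $\Theta(p)$ is the symmetric $m\times m$ matrix of quadratic forms defined by
$$\frac{q(s)q(t)-q(-s)q(-t)}{s+t}=\sum_{i,j=0}^{m-1}\Theta_{ij}(p)\,s^it^j.$$
By Hermite's criterion, $\Theta(p)\succ0$ when $q$ is Hurwitz of degree $m$. The set $\Theta\succeq0$ also contains unstable polynomials. The next lemma shows that they do no harm.

**Lemma 3.** *Let $p\in\mathbb R^{m+1}\setminus\{0\}$ satisfy $\Theta(p)\succeq0$. Then $K(p)$ has full column rank. If moreover $q(A)B=K(p)y$, let $r$ be given by (2) and put $h=q(-A)Uy$. Then $r/q\in\mathcal H_2$ and*
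$$h^TQh=\|G-r/q\|^2\ge J_*.$$

*Proof.* Taking $t=\bar s$ gives $|\tilde q(s)|\le|q(s)|$ for $\operatorname{Re}s>0$. So, after cancellation, $\tilde q/q$ is a stable all-pass function.

In particular, every root of $q$ in the open right half-plane is a root of $\tilde q$ of at least the same multiplicity. There are therefore at most $m/2$ such roots. Equivalently, $\tilde q$ has at most $m/2$ roots in the open left half-plane. Thus $\deg\gcd(a,\tilde q^{\,2})\le m$, and (3) gives the rank statement.

With $g=g_{Uy}$ we have $\deg(\tilde qg)<n$, so $g_h=\tilde qg$. By (2), $G-r/q=(\tilde q/q)(g_h/a)$. This function lies in $\mathcal H_2$ and has squared norm $h^TQh$. Finally, $r/q$ has order at most $m$. ∎

## III. EXACT RELAXATION OF ARBITRARY ORDER

### A. The semidefinite program

Set $p_0=1$ and $d=2n-m-1$. Let $v_j(p)$ be the vector of monomials of degree at most $j$ in $p_1,\dots,p_m$. Define a linear space $\mathcal N$ of polynomials of degree at most $2d+2$ as follows.

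- **Case (a):** $m\le2$, or $A$ has distinct eigenvalues. Then $\mathcal N=\{\sum_i\tau_i\mu_i:\deg\tau_i\le2n-1\}$.
- **Case (b):** otherwise. Then $\mathcal N$ consists of those $\phi$ for which $\Delta^j\phi$ lies in the ideal $(\mu_1,\mu_2,\dots)$ for some $j$. One Gröbner basis elimination produces this space.

Consider the problem of minimizing $\gamma^2$ subject to $L\succeq0$, $S\succeq0$ and
$$\Delta^2(\gamma^2-f)-v_{d+1}^TLv_{d+1}-\operatorname{tr}\!\big(S(\Theta\otimes v_dv_d^T)\big)\in\mathcal N.\tag{4}$$
Since $\Delta^2f$ is a polynomial, (4) is a system of linear equations in $\gamma^2$, $L$ and $S$. The matrices $L$ and $S$ have orders $\binom{2n}m$ and $m\binom{2n-1}m$.

The dual variable is a linear functional $\Lambda$ on the polynomials of degree at most $2d+2$. The dual problem is to maximize $\Lambda(\Delta^2f)$ subject to
$$\Lambda(\Delta^2)=1,\quad\Lambda|_{\mathcal N}=0,\quad\Lambda(v_{d+1}v_{d+1}^T)\succeq0,\quad\Lambda(\Theta\otimes v_dv_d^T)\succeq0.\tag{5}$$

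**Theorem 1.** *Let $G$ be any real stable SISO system of order $n$, and let $1\le m<n$.*

1. *The LMI (4) is feasible for every $\gamma^2>f_*$ and for no $\gamma^2<f_*$. Hence $J_*=\|G\|^2-\inf\gamma^2$.*
2. *The maximum in (5) is attained and equals $f_*$. For every optimal $\Lambda$ there are finitely many distinct points $p^{(i)}\in\mathbb R^m$ and weights $w_i>0$ such that*
$$\Lambda(\phi)=\sum_iw_i\,\phi(p^{(i)})\qquad\text{whenever }\deg\phi\le2d+1.\tag{6}$$
*At least one point has $\Delta(p^{(i)})\ne0$, and each such point gives the denominator of a global minimizer of (1).*
3. *If $\Lambda$ is in the relative interior of the optimal set, then the denominator of every global minimizer occurs in (6).*

### B. Proof of exactness

Restore $p_0$ as a variable. Let $X\subset\mathbb P^m$ be the scheme defined over $\mathbb R$ by the minors $\mu_i$. Put $Z=X$ in case (a), and $Z=X\cap\{p_0\Delta\ne0\}$ in case (b). We identify polynomials of degree at most $t$ with forms of degree $t$.

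**Proposition 1.** *The scheme $Z$ is finite. For $t\ge d$, restriction maps the forms of degree $t$ onto $\mathrm H^0(\mathcal O_Z(t))$. The forms of degree $2d+2$ that vanish on the scheme $Z$ are exactly the elements of $\mathcal N$.*

*Proof. Finiteness.* At a point of $X$ where $K$ has full rank, (2) is solvable. Lemma 6 in the appendix shows that there are finitely many such points. By (3), $K$ cannot lose rank if $a$ is squarefree or if $\Delta\ne0$. If $m\le2$, it can lose rank only when all $m$ roots of $\tilde q$ are eigenvalues of $A$, which leaves finitely many points. So $Z$ is finite, and it is both open and closed in $X$.

*Surjectivity.* In case (b), $X$ may have components of positive dimension, so we use a complex that need not be exact. The Eagon–Northcott complex of $M$ [15, Thm. A2.10] is a complex of vector bundles
$$0\to E_m\to\dots\to E_1\to E_0=\mathcal O$$
on $\mathbb P^m$. Its zeroth homology is $\mathcal O_X$, and it is exact outside $X$. With $\mathcal G=\mathcal O(1)\oplus\mathcal O(2)^{n-m}$, its terms are
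$$E_i=\textstyle\bigwedge^{n-m+i}\mathcal O^n\otimes\big(\operatorname{Sym}^{i-1}\mathcal G\otimes\det\mathcal G\big)^*,\qquad1\le i\le m.$$
Thus $E_i$ is a sum of line bundles $\mathcal O(-c)$ with
$$c\le2n-2m+1+2(i-1)\le2n-1.$$
For $t\ge d$ we have $t-c\ge-m$, so no $E_i(t)$ has higher cohomology. Hence the map $\mathrm H^0(\mathcal O(t))\to\mathbb H^0(\mathbb P^m,E_\bullet(t))$ to hypercohomology is onto.

Cover $\mathbb P^m$ by the open sets $\Omega_1=\mathbb P^m\setminus(X\setminus Z)$ and $\Omega_2=\mathbb P^m\setminus Z$. The complex is exact on $\Omega_1\cap\Omega_2$. By the Mayer–Vietoris sequence, the restriction to $\mathbb H^0(\Omega_1,E_\bullet(t))$ is onto. On $\Omega_1$ the homology sheaves are supported on the finite set $Z$, so this last group is $\mathrm H^0(\mathcal O_Z(t))$.

*The space $\mathcal N$.* In case (b) the assertion is the definition of $\mathcal N$. In case (a) the ideal of minors has the expected codimension $m$. The graded Eagon–Northcott complex is then a free resolution of length $m$ over a polynomial ring in $m+1$ variables [15, Thm. A2.10]. By the Auslander–Buchsbaum formula, the quotient ring has positive depth, so the ideal is saturated. Its part of degree $2d+2$ is $\mathcal N$, because $2d+2-(2n-2m+1)=2n-1$. ∎

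Choose a real linear form $\ell$ with no zero on $Z$. Send a form $\phi$ of degree $t$ to $\phi/\ell^t$ in the finite-dimensional real algebra $\mathcal A=\mathrm H^0(\mathcal O_Z)$. This algebra is a product of local algebras $\mathcal A_z$. In each of them, a unit whose residue is a square is itself a square. Let $Z_+$ be the set of real points of $Z$ at which $\Theta\succeq0$.

**Lemma 4.** *If $F\in\mathcal A$ is a square in $\mathcal A_z$ for every $z\in Z_+$, then*
$$F=y_1^2+y_2^2+y^T\Theta y\qquad\text{for some }y_1,y_2\in\mathcal A,\ y\in\mathcal A^m.\tag{7}$$

*Proof.* We work in one factor $\mathcal A_z$ at a time. For $z\in Z_+$ there is nothing to prove. Otherwise use
$$F=\Big(\frac{F+1}2\Big)^2-\Big(\frac{F-1}2\Big)^2.$$
If the residue field is $\mathbb C$, then $-1$ is a square in $\mathcal A_z$, and (7) follows.

If $z$ is real, choose $w\in\mathbb R^m$ with $w^T\Theta(z)w<0$. Then $w^T\Theta w=-u^2$ for a unit $u$. Take $y_1=(F+1)/2$, $y_2=0$ and $y=w(F-1)/(2u)$. ∎

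*Proof of Theorem 1.* Let $p^*$ give the monic denominator of a global minimizer. Then $\Theta(p^*)\succ0$ and $\Delta(p^*)\ne0$. By Lemma 2, every element of $\mathcal N$ vanishes at $p^*$. Evaluating (4) there gives $\gamma^2\ge f(p^*)=f_*$.

Conversely, let $\gamma^2>f_*$ and put $\beta=\|G\|^2-\gamma^2<J_*$. The homogenization of $\Delta^2(\gamma^2-f)$ to degree $2d+2$ is
$$F=p_0^{2(n-m)}(P-\beta\Delta^2).$$

Fix $z\in Z_+$. By Lemma 3, some maximal minor of $K$ is a unit of $\mathcal A_z$. All maximal minors of $M$ vanish in $\mathcal A_z$, so Cramer's rule gives $\eta\in\mathcal A_z^{n-m}$ with $q(A)B=K\eta$. Put $h=q(-A)U\eta$. Then $q(-A)h=q(A)B$, so $k=\Delta h$ and
$$P=\Delta^2\,h^TQh,\qquad F=(p_0^{n-m}\Delta)^2(h^TQh-\beta)\qquad\text{in }\mathcal A_z.\tag{8}$$
By Lemma 3, the residue of $h^TQh-\beta$ is at least $J_*-\beta>0$. Hence $F$ is a square in $\mathcal A_z$, and Lemma 4 gives (7).

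By Proposition 1, we can lift $y_1,y_2$ to forms $l_1^Tv_{d+1}$ and $l_2^Tv_{d+1}$, and lift $y$ to $(I_m\otimes v_d^T)\sigma$, where $l_1,l_2,\sigma$ are real vectors. The difference between the two sides of (7) then lies in $\mathcal N$. This is (4) with $L=l_1l_1^T+l_2l_2^T$ and $S=\sigma\sigma^T$, which proves part 1.

Now let $\Lambda$ satisfy (5). By Proposition 1 it induces a functional on $\mathcal A$ that is nonnegative on every element of the form (7). If an element $F'$ has zero residue at every point of $Z_+$, then Lemma 4 applies to $\varepsilon\pm F'$ for each $\varepsilon>0$. Therefore $\Lambda(F')=0$.

So $\Lambda$ is a linear combination of evaluations at points of $Z_+$. The weights are nonnegative, being values of $\Lambda$ on idempotents. Points with $p_0=0$ do not contribute when $\deg\phi\le2d+1$, which gives (6).

Since $2n\le2d+1$, equation (8) and Lemma 3 give
$$\Lambda(\Delta^2f)=\sum_iw_i\,\Delta(p^{(i)})^2\big(\|G\|^2-h_i^TQh_i\big)\le f_*,\qquad\sum_iw_i\,\Delta(p^{(i)})^2=1.$$
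Equality holds for $\Lambda^*(\phi)=\phi(p^*)/\Delta(p^*)^2$, which is feasible. For any optimal $\Lambda$, each point with $\Delta\ne0$ must have $h_i^TQh_i=J_*$. The model $r/q$ of Lemma 3 is then a global minimizer. It has order exactly $m$ by Lemma 2, so $q$ is its denominator. This proves part 2.

A relative interior point of the optimal set is a convex combination of $\Lambda^*$, with positive coefficient, and another optimal point. It therefore has positive weight at $p^*$, which proves part 3. ∎

### C. Optimal interpolation points

If the minimizer is unique, (6) gives $p_j^*=\Lambda(p_j\Delta^2)$, because $2n+1\le2d+1$. In general, put
$$Y_0=\Lambda(v_dv_d^T),\qquad Y_j=\Lambda(p_jv_dv_d^T).$$
The vectors $v_d(p^{(i)})$ are linearly independent by Proposition 1. By (6) they form a basis of the range of $Y_0$, and
$$Y_jY_0^+\,v_d(p^{(i)})=p_j^{(i)}\,v_d(p^{(i)}).$$
So the usual eigenvalue extraction for moment relaxations always succeeds.

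**Algorithm 1** (all globally optimal models of order $m$).

1. Form $\Delta$, $P$, $\Theta$ and $\mathcal N$ from $(A,B,C)$.
2. Solve (5), taking $\Lambda$ in the relative interior of the optimal set.
3. Compute the joint eigenvalues of the matrices $Y_jY_0^+$ on the range of $Y_0$. Discard those with $\Delta=0$.
4. For each remaining point, return the roots of $\tilde q$ and the model $r/q$ of Lemma 1.

## IV. EXAMPLES WITH A SECOND ORDER GAP

Let $m=2$, $p_0=1$, and $\xi(p)=CA^2q(-A)^{-1}$. The proof of [1, Prop. 2] shows that every feasible point of the SDR given there produces an identity
$$\gamma^2-f=uL_0u^T+\xi\,(p_1L_1+p_2L_2+p_1p_2L_3)\,\xi^T,\qquad u=\begin{bmatrix}1&p_1\xi&p_2\xi\end{bmatrix},\tag{9}$$
with $L_0,\dots,L_3\succeq0$. In the notation of [1], $L_0$ is $L$ up to a sign congruence, and $L_1,L_2,L_3$ are $S_1+S_1^T$, $S_2+S_2^T$ and $G_{12}+G_{12}^T$.

Let $\bar\gamma^2$ be the infimum of the $\gamma^2$ for which an identity (9) exists. The value of the SDR is at least $\bar\gamma^2$.

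**Theorem 2.** *For every $\kappa<e$ there are an order $n$ and a nonempty open set of stable minimal realizations of order $n$ on which $\bar\gamma^2>\kappa f_*$. In particular, the SDR of [1] is not exact for $m=2$, even among systems with distinct poles.*

We use systems
$$G(s)=\frac{\sqrt2}{1+s}\,\Phi\Big(\frac{1-s}{1+s}\Big),\tag{10}$$
where $\Phi$ is a real polynomial with $\Phi(0)=0$. Their only pole is $-1$. The map $\Phi\mapsto G$ is an isometry from the Hardy space of the unit disk. Put $z_i=(1-s_i)/(1+s_i)$. Then $f(p)$ is the squared norm of the projection of $\Phi$ onto the span of the functions $1/(1-z_iy)$, with the usual limit when $z_1=z_2$.

### A. A lower bound for the relaxation

The next lemma exploits the fact that a log-convex sequence need not be a moment sequence. This is the familiar distinction between hyponormal and subnormal weighted shifts [16].

**Lemma 5.** *Let $(c_k)_{k\ge0}$ be positive and nonincreasing, with $c_{k+1}^2\le c_kc_{k+2}$. Write $(1-z^2)\Phi(z)=\sum_k\hat\Phi_kz^k$. Then, for the system (10),*
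$$c_1\bar\gamma^2\ge\sum_k\hat\Phi_k^2\,(c_k-c_{k+1}).$$

*Proof.* Restrict (9) to $z_1=z$ and $z_2=\bar z$, with $z$ nonreal and $|z|<1$. Then
$$p_1=\frac{2(1-|z|^2)}{|1+z|^2},\qquad p_2=\frac{|1-z|^2}{|1+z|^2}.$$
The Gram matrix of the two kernels has diagonal entries $1/(1-|z|^2)$, and off-diagonal entries $1/(1-z^2)$ and its conjugate. Inverting it gives
$$2(\operatorname{Im}z)^2f=(1-|z|^2)\,|(1-z^2)\Phi(z)|^2-(1-|z|^2)^2\operatorname{Re}\big((1-z^2)\Phi(z)^2\big).\tag{11}$$

Since $-A$ has only the eigenvalue $1$, the entries of $\xi$ are linear combinations of Taylor coefficients of $1/q$ at $1$. Also
$$\frac1{q\big(\frac{1-y}{1+y}\big)}=\frac{(1+y)^2|1+z|^2}4\sum_{k\ge0}\frac{\operatorname{Im}z^{k+1}}{\operatorname{Im}z}\,y^k.$$
Hence each entry of $(\operatorname{Im}z)\,\xi$ equals $|1+z|^2\operatorname{Im}\phi(z)$ for a real polynomial $\phi$ with $\phi(0)=0$.

Multiply (9) by $(\operatorname{Im}z)^2$, and use $(z+\bar z)\operatorname{Im}z^k=\operatorname{Im}z^{k+1}+|z|^2\operatorname{Im}z^{k-1}$. The right side becomes a sum of terms of three types:
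$$(\operatorname{Im}\phi+|z|^2\operatorname{Im}\psi)^2,\qquad(1-|z|^2)\,|1\pm z|^2(\operatorname{Im}\phi)^2,\qquad|1-z^2|^2(\operatorname{Im}\phi)^2.$$
Here $\phi=\sum\phi_kz^k$ and $\psi=\sum\psi_kz^k$ are real polynomials vanishing at $0$. By (11), the result is an identity between polynomials in $z$ and $\bar z$.

Define a linear functional by $\mathbb E[z^j\bar z^k]=c_k$ if $j=k$, and $0$ otherwise. On the first type it takes the value
$$\tfrac12\sum_{k\ge1}\big(\phi_k^2c_k+2\phi_k\psi_kc_{k+1}+\psi_k^2c_{k+2}\big)\ge0.$$
For the other two types, use $2(\operatorname{Im}\phi)^2=|\phi|^2-\operatorname{Re}\phi^2$.

- For the second type, $\phi^2$ contributes nothing, because it is divisible by $z^2$. The value is $\frac12\sum_k\alpha_k^2(c_k-c_{k+1})\ge0$, where $(1\pm z)\phi=\sum\alpha_kz^k$.
- For the third type, the value is $\frac12\sum_k\alpha_k^2c_k+\frac12\phi_1^2c_2\ge0$, where $(1-z^2)\phi=\sum\alpha_kz^k$.

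Thus $\mathbb E[2(\operatorname{Im}z)^2(\gamma^2-f)]\ge0$. Finally, $\mathbb E[2(\operatorname{Im}z)^2]=c_1$, and $\mathbb E$ annihilates the last term of (11). ∎

### B. Proof of Theorem 2

Fix integers $\nu,R\ge1$ and a number $x>0$. By the Fejér–Riesz theorem there is a real polynomial $\chi$ with $|\chi(e^{\mathrm i\theta})|^2=1-\cos^{2\nu}\theta$. It satisfies $|\chi|\le1$ on the disk and $\chi(\pm1)=0$. In (10) take
$$\Phi_N(z)=\chi(z)\sum_{j=1}^RN^{j/2}z^{N^j},$$
and let $N\to\infty$.

*Step 1: the relaxed value.* Put $D=\deg\chi+2$ and $c_0=1$. Set $c_{k+1}/c_k=\exp(-x/N^j)$, where $j\in\{1,\dots,R\}$ is the least index with $k\le N^j+D$. If there is no such index, set the ratio to $1$.

These ratios are nondecreasing and at most $1$, so Lemma 5 applies. We have $c_1\to1$, and
$$N^j(c_k-c_{k+1})\to xe^{-jx}\qquad\text{for }N^j\le k\le N^j+D.$$
For large $N$, the $R$ summands of $(1-z^2)\Phi_N$ have disjoint sets of exponents. Therefore
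$$\liminf_{N\to\infty}\bar\gamma^2\ge I_\nu\sum_{j=1}^Rxe^{-jx},\qquad I_\nu=\frac1{2\pi}\int_0^{2\pi}4\sin^2\theta\,(1-\cos^{2\nu}\theta)\,d\theta.\tag{12}$$

*Step 2: the true value.* We claim that
$$\limsup_{N\to\infty}f_*\le2/e.\tag{13}$$
Let $W(z)=(1-|z|^2)^{1/2}|\Phi_N(z)|$. Writing $|z|^2=e^{-t}$, we have
$$W(z)\le|\chi(z)|\sum_{j=1}^R(N^jt)^{1/2}e^{-N^jt/2}.$$
The function $\tau^{1/2}e^{-\tau/2}$ has maximum $e^{-1/2}$ and tends to zero at $0$ and $\infty$. At most one of the numbers $N^jt$ lies in $(N^{-1/2},N^{1/2})$. Hence $\sup W^2\le1/e+o(1)$. Moreover, $W\to0$ uniformly on compact subsets of the disk.

For $0<\varepsilon<1$, let $\Pi_\varepsilon$ be the set of points of the disk with $1-|z|^2\ge\varepsilon|1-z^2|$. This is a hyperbolic neighborhood of the real diameter, and its closure meets the circle only at $\pm1$. Since $\chi(\pm1)=0$, we have $\sup_{\Pi_\varepsilon}W\to0$. There are two cases for a real Hurwitz $q$.

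Suppose first that $z_1=\bar z_2\notin\Pi_\varepsilon$. The inner product of the two normalized kernels has modulus $(1-|z_1|^2)/|1-z_1^2|<\varepsilon$. Thus
$$f\le\frac{W(z_1)^2+W(z_2)^2}{1-\varepsilon}\le\frac{2/e+o(1)}{1-\varepsilon}.$$

Otherwise both points lie in $\Pi_\varepsilon$. We bound $f$ by an absolute constant times the supremum of $W^2$ over $z_2$ and the pseudohyperbolic disk of radius $1/2$ about $z_1$.

For a disk automorphism $\varphi$, the unitary map $\Phi\mapsto(\varphi')^{1/2}\,\Phi\circ\varphi$ permutes the kernels up to scalars and replaces $W$ by $W\circ\varphi$. So it suffices to prove this bound for arbitrary $\Phi$ and $z_1=0$, where
$$f=|\Phi(0)|^2+(1-|z_2|^2)\left|\frac{\Phi(z_2)-\Phi(0)}{z_2}\right|^2.$$
If $|z_2|\ge1/2$, the quotient has modulus at most $2(|\Phi(z_2)|+|\Phi(0)|)$. If $|z_2|<1/2$, it has modulus at most $4\max_{|y|\le1/2}|\Phi(y)|$, by the maximum principle. This proves the bound.

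All the points involved lie in a set $\Pi_{\varepsilon'}$, with $\varepsilon'>0$ depending only on $\varepsilon$. So $f=o(1)$ uniformly in the second case. Letting $\varepsilon\to0$ proves (13).

*Step 3: the ratio.* We have $I_\nu\to2$ as $\nu\to\infty$. Also $\sum_{j\le R}xe^{-jx}\to1$ as $R\to\infty$ and then $x\to0$. By (12) and (13), suitable parameters give $\bar\gamma^2>\kappa f_*$.

*Step 4: openness.* The value $f_*$ is continuous in $G$, so it suffices to show that $\bar\gamma^2$ is lower semicontinuous in $(A,B,C)$.

The entries of $u$ are linearly independent functions of $p$. Indeed, suppose that $c+p_1\xi x_1+p_2\xi x_2\equiv0$. Setting $p=0$ gives $c=0$. Setting $p_2=0$ gives $CA(A-p_1I)^{-1}x_1\equiv0$, so $x_1=0$ by observability. Then $\xi x_2\equiv0$, and $x_2=0$ in the same way.

Now suppose that (9) holds with a fixed $\gamma^2$ along a convergent sequence of realizations. On a compact box of positive $p$, each of the four terms on the right lies between $0$ and $\gamma^2$. Linear independence in the limit then bounds the matrices $L_j$. A convergent subsequence gives (9) for the limiting realization. ∎

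For example, take $\nu=1$, $R=2$ and $x=1$. The bound (12) is $\frac32(e^{-1}+e^{-2})>0.754$, whereas $2/e<0.736$. After rescaling, the system (10) with
$$\Phi(z)=(1-z^2)\big(z^N+\sqrt N\,z^{N^2}\big)$$
is therefore a counterexample for every sufficiently large $N$. The program (4) is exact on these systems. They fall under case (a), with blocks of orders $n(2n-1)$ and $2(n-1)(2n-1)$.

## V. CONCLUSIONS

Exactness of a semidefinite program for $\mathcal H_2$ reduction, proved in [1] for first order models, extends to every order once Walsh's equation is included and the degree is raised to $2n-m$. The second order program of [1] is not exact in general.

Several limitations remain. The blocks of (4) grow like $n^m$ for fixed $m$, and we report no numerical experiments. When $m\ge3$ and $G$ has repeated poles, forming $\mathcal N$ requires an elimination step. The counterexamples have large order, and we have not determined the least order at which a gap appears.

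## APPENDIX: AN AUXILIARY LEMMA

For distinct poles the following statement is in [5], [6]. Proposition 1 also needs it for repeated poles, so we include a proof.

**Lemma 6.** *Up to scaling, only finitely many nonzero complex polynomials $q$ of degree at most $m$ admit a solution of (2).*

*Proof.* Suppose not. Then, in some chart $p_j=1$, the solutions $(q,r,g)$ contain an irreducible curve on which $q$ is nonconstant. Regard the coefficients of $q,r,g$ as meromorphic functions on the smooth projective model of this curve. We have $g\ne0$, since $G$ has order $n>m$.

We show that no product of a coefficient of $q$ and a coefficient of $g$ has a pole. These products are then constant. So $q$ is constant up to scaling, a contradiction.

Take a local coordinate $t$ at any point. The substitution $(q,r,g)\mapsto(t^jq,t^jr,t^{-j}g)$ preserves (2) and the products. We may therefore assume that $q=q_0+O(t)$ with $q_0\ne0$. Suppose that $g=t^{-\nu}(g_0+O(t))$ with $\nu>0$ and $g_0\ne0$. Then $r=t^{-\nu}(r_0+O(t))$, where
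$$ar_0=-\tilde q_0^{\,2}g_0.\tag{14}$$
Thus $r_0\ne0$, and
$$\deg r_0\le2\deg q_0-m-1<\deg q_0.\tag{15}$$

Let $\partial=t\,d/dt$ and $u=r\,\partial q-q\,\partial r$. Dividing (2) by $q$ and differentiating gives
$$au=q\,\partial(\tilde q^{\,2}g)-\tilde q^{\,2}g\,\partial q.\tag{16}$$
We claim that $\tilde q$ divides $u$ in $\mathbb C((t))[s]$. It divides the right side of (16), so only the factors $s-\lambda$ with $a(\lambda)=0$ need attention.

Let $\lambda$ have multiplicities $i,j,l$ in $\tilde q,q,a$, respectively. Since $\partial\lambda=0$, the definition of $u$ and (16) show that its multiplicity in $u$ is at least $\max(j,\,2i+j-l)$. Equation (2) and $b(\lambda)\ne0$ give $j\ge\min(l,2i)$. The multiplicity in $u$ is therefore at least $2i$, which proves the claim.

Now $t^\nu u=\nu q_0r_0+O(t)$. By Gauss's lemma over $\mathbb C[[t]]$, the polynomial $\tilde q_0$ divides $q_0r_0$. Let $\alpha(\zeta)$ and $\rho(\zeta)$ be the multiplicities of $\zeta$ in $\tilde q_0$ and $r_0$. This divisibility gives
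$$\rho(-\zeta)\ge\alpha(-\zeta)-\alpha(\zeta)\qquad\text{for all }\zeta.$$
If $\operatorname{Re}\zeta\ge0$, then $a(\zeta)\ne0$, so (14) gives $\rho(\zeta)\ge2\alpha(\zeta)$.

Hence $\rho(\zeta)+\rho(-\zeta)\ge\alpha(\zeta)+\alpha(-\zeta)$ for every pair $\pm\zeta\ne0$, and $\rho(0)\ge\alpha(0)$. Summing gives $\deg r_0\ge\deg q_0$, which contradicts (15). ∎

## REFERENCES

[1] W. Zhu and I. Jaimoukha, "First and second order optimal $\mathcal H_2$ model reduction for linear continuous-time systems," arXiv:2508.17503, 2025.

[2] S. Gugercin, A. C. Antoulas, and C. Beattie, "$\mathcal H_2$ model reduction for large-scale linear dynamical systems," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[3] B. Hanzon, J. M. Maciejowski, and C. T. Chou, "Optimal $H_2$ order-one reduction by solving eigenproblems for polynomial equations," arXiv:0706.1862, 2007.

[4] S. Lagauw, O. M. Agudelo, and B. De Moor, "Globally optimal SISO $H_2$-norm model reduction using Walsh's theorem," *IEEE Control Syst. Lett.*, vol. 7, 2023.

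[5] B. Hanzon, R. Peeters, and I. Bleylevens, in *Proc. 16th IFAC Symp. System Identification*, 2012, Theorem 3.2, as cited in [6].

[6] S. Lagauw, L. Kayser, and B. De Moor, "Porteous meets Walsh: Counting critical points for $\mathcal H_2$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems," arXiv:2611.00258, 2026.

[7] D. Jibetean and B. Hanzon, "Linear matrix inequalities for global optimization of rational functions and $H_2$ optimal model reduction," in *Proc. MTNS*, 2002.

[8] J. Nie, J. Demmel, and B. Sturmfels, "Minimizing polynomials via sum of squares over the gradient ideal," *Math. Program.*, vol. 106, 2006.

[9] P. A. Parrilo, "An explicit construction of distinguished representations of polynomials nonnegative over finite sets," technical report, ETH Zürich, 2002.

[10] M. Laurent, "Semidefinite representations for finite varieties," *Math. Program.*, vol. 109, 2007.

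[11] Z. Hua and Z. Qu, "Exactness and effective degree bound of Lasserre's relaxation for polynomial optimization over finite variety," arXiv:2110.13766, 2021.

[12] L. Baldi, T. Krick, and B. Mourrain, "An effective Positivstellensatz over the rational numbers for finite semialgebraic sets," arXiv:2410.04845, 2024.

[13] D. Henrion and J.-B. Lasserre, "Convergent relaxations of polynomial matrix inequalities and static output feedback," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[14] L. Baratchart, "Existence and generic properties of $L^2$ approximants for linear systems," *IMA J. Math. Control Inform.*, vol. 3, 1986.

[15] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[16] J. G. Stampfli, "Which weighted shifts are subnormal," *Pacific J. Math.*, vol. 17, 1966.
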